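# A SHORT PROOF OF THE TURNPIKE THEOREM FOR VARIATIONAL PROBLEMS WITH VECTOR-VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zaslavski's turnpike theorem for autonomous, coercive integrands that are convex in the velocity. Suppose that such an integrand is differentiable in the velocity and that all its good functions have the same limit set. Then approximate minimizers over long intervals with bounded end points trace out this set, up to a small error, on every time window of a fixed length away from the ends. This is stable under perturbation of the integrand, and the same conclusion holds for a generic integrand in Zaslavski's spaces. The proof rests on the pigeonhole principle and one change of time. It needs no representation formula and no existence or regularity theory for minimizers.

*2020 Mathematics Subject Classification.* 49J99, 37J51.

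*Key words and phrases.* Turnpike property, good function, almost closed curve, generic integrand.

## 1. Introduction

We consider the problem

$$
\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=y,\quad v(T)=z, \tag{P}
$$

for absolutely continuous (a.c.) functions $v:[0,T]\to\mathbb R^n$ and large $T$. A turnpike theorem says that, away from the ends of the interval, solutions follow a set determined by $f$ alone. Such theorems originate in mathematical economics; see [8, 11] for the history.

Without convexity in the state variable, Zaslavski [9] obtained a generic turnpike theorem that allows an exceptional set of times of bounded measure. In [10] he confined the exceptional times to the two ends of the interval. Our purpose is to give a simpler proof of the results of [10]. We first recall their setting.

Write $B_r$ for the closed ball of radius $r$ about $0$, $d(y,Z)$ for the distance from a point to a set, and $\operatorname{dist}$ for the Hausdorff metric. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. Let $\mathfrak A$ consist of the continuous functions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ such that:

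- **(A1)** $f(x,\cdot)$ is convex for every $x$.
- **(A2)** $f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a$.
- **(A3)** For all $M,\varepsilon>0$ there are $\Gamma,\delta>0$ such that
$$|f(x_1,u_1)-f(x_2,u_2)|\le\varepsilon\max\{f(x_1,u_1),f(x_2,u_2)\}$$
whenever $|x_i|\le M$, $|u_i|\ge\Gamma$, $|x_1-x_2|\le\delta$ and $|u_1-u_2|\le\delta$.

A basic neighborhood of $f$ in $\mathfrak A$ is given by $N,\varepsilon>0$ and $\lambda>1$. It consists of all $g\in\mathfrak A$ with

$$
|g-f|\le\varepsilon\ \text{ on }B_N\times B_N,\qquad
\lambda^{-1}\le\frac{|f|+1}{|g|+1}\le\lambda\ \text{ on }B_N\times\mathbb R^n. \tag{1.1}
$$

Put $\mathfrak A_0=\mathfrak A$, and $\mathfrak A_q=\mathfrak A\cap C^q$ for $q\ge1$. Basic neighborhoods in $\mathfrak A_q$ also require the derivatives of $g-f$ of order at most $q$ to be bounded by $\varepsilon$ on $B_N\times B_N$.

The class $\mathfrak M$ of [10] consists of those $f\in\mathfrak A\cap C^1$ for which $\partial f/\partial u$ is $C^1$, the matrix $\partial^2f/\partial u^2$ is positive definite, and

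$$
f(x,u)\ge\phi_0(c_0|u|)-\phi_1(|x|),\qquad
|\partial f/\partial x_i|,\ |\partial f/\partial u_i|\le\phi_2(|x|)(1+\phi_0(|u|))
$$

for some $c_0>1$ and increasing $\phi_0,\phi_1,\phi_2\ge0$ with $\phi_0(t)/t\to\infty$. Let $\overline{\mathfrak M}_q$ be the closure of $\mathfrak M_q=\mathfrak M\cap\mathfrak A_q$ in $\mathfrak A_q$.

A *curve* is an a.c. function on a compact interval. Its *duration* is the length of that interval, and we translate time freely. For $g\in\mathfrak A$ let $I^g(v)=\int g(v,v')\,dt$, and write $I^g(s,t,v)$ for the integral over $[s,t]$. We call $v$ a *$\delta$-minimizer* of $g$ if $I^g(v)\le I^g(w)+\delta$ for every curve $w$ with the same duration and end points. Set

$$
\mu(g)=\inf_x\ \liminf_{T\to\infty}T^{-1}I^g(0,T,x),
$$

where $x$ ranges over the locally a.c. functions on $[0,\infty)$. Then $-a\le\mu(g)\le g(0,0)$. Put $L^g=g-\mu(g)$ and define the *action*

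$$
A^g(v)=\int L^g(v,v')\,dt,
$$

with $A^g(s,t,v)$ again denoting the integral over $[s,t]$.

Following Leizarowitz [6], we call $x:[0,\infty)\to\mathbb R^n$ *$(g)$-good* if $T\mapsto A^g(0,T,x)$ is bounded. Good functions exist and are bounded (Proposition 2.4). Let $\Omega(x)$ be the set of limit points of $x(t)$ as $t\to\infty$.

**Property B.** All $(f)$-good functions have the same limit set, denoted $H(f)$.

For $f$ with Property B, the conclusion we seek is the following.

**Property T.** For all $\varepsilon,K>0$ there are a neighborhood $\mathcal U$ of $f$ in $\mathfrak A$ and numbers $M>K$, $l_0>l>0$, $\delta>0$ such that the following holds. Let $g\in\mathcal U$ and $T\ge2l_0$, and let $v:[0,T]\to\mathbb R^n$ be a $\delta$-minimizer of $g$ with $v(0),v(T)\in B_K$. Then $v$ lies in $B_M$, and

$$
\operatorname{dist}\bigl(H(f),\,v([\tau,\tau+l])\bigr)\le\varepsilon \tag{1.2}
$$

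for all $\tau\in[l_0,T-l_0]$. If $d(v(0),H(f))\le\delta$, then (1.2) holds for all $\tau\in[0,T-l_0]$. If $d(v(T),H(f))\le\delta$, then it holds for all $\tau\in[l_0,T-l]$.

**Theorem 1.1.** *Let $f\in\mathfrak A$ have Property B, and let $f(x,\cdot)$ be differentiable for every $x$. Then $f$ has Property T.*

**Theorem 1.2.** *Let $q\ge0$ be an integer, and let $X$ be either $\overline{\mathfrak M}_q$ or $\mathfrak A_q$. There is a countable intersection $\mathcal F$ of open dense subsets of $X$ such that every $f\in\mathcal F$ has Properties B and T.*

Theorem 1.1 for $f\in\mathfrak M$ is [10, Theorem 1.2], and Theorem 1.2 for $X=\overline{\mathfrak M}_q$ is [10, Theorem 1.3]. Section 6 shows that differentiability cannot be omitted from Theorem 1.1.

The proof in [10] imports fourteen propositions from [9], among them weak turnpike estimates. It also uses a representation formula of Leizarowitz–Mizel type [7] and the $C^2$ regularity of minimizers. We use none of these. Beyond elementary real analysis we need only Dini's theorem and Blaschke's theorem, which says that the nonempty compact subsets of a closed ball form a compact space in the Hausdorff metric.

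Several of the ideas have earlier sources.

- The principle that a time discrepancy can be absorbed cheaply by spreading it out is the heart of [10, Lemma 4.4]. Small rescalings of time serve a similar purpose in Davini and Siconolfi [3] and Ishii [5].
- Lemma 4.1 below is a finite-horizon relative of the fact that global minimizers of an autonomous Tonelli Lagrangian are semi-static. That fact follows from Fathi's convergence theorem [4]; see Bernard [2, Section 4].
- Loops of small action are a standard description of the Aubry set; see, for example, [5].
- Changing time only where the speed is bounded is a device from regularity theory; see [1].
- The perturbation and the category argument of Section 5 follow the scheme of [9, 10].

The simplification comes from applying the change of time directly to the given approximate minimizer, and from expressing Property B in terms of almost closed curves.

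## 2. Auxiliary results

Fix $f\in\mathfrak A$. The *segment* from $y$ to $z$ is the straight path traversed at unit speed. Put $C_r=1+a+\max_{B_r\times B_1}|f|$. If $|g-f|\le1$ on $B_r\times B_1$, then

$$
A^g(\text{segment from }y\text{ to }z)\le C_r|y-z|\qquad(y,z\in B_r). \tag{2.1}
$$

Let $b=f(0,0)+a+1$. If $g(0,0)\le f(0,0)+1$, then (A2) gives $L^g\ge\max\{\psi(|x|),\psi(|u|)|u|\}-b$. Hence there is $R>0$, the same for all such $g$, with

$$
L^g\ge-R\ \text{ everywhere},\qquad L^g(x,u)\ge|u|+2\ \text{ if }\max\{|x|,|u|\}\ge R. \tag{2.2}
$$

Set

$$
\mathcal U_0=\{g\in\mathfrak A:\ |g-f|\le1\text{ on }B_R\times B_1\},\qquad C=2RC_R,\qquad M_0=R+1+2C.
$$

**Proposition 2.1.** *Let $g\in\mathcal U_0$.*

(a) *Every closed curve has $A^g\ge0$, and every curve has $A^g\ge-C$. Hence, if $A^g(v)\le D$, every subarc of $v$ has action at most $D+2C$.*

(b) *If $A^g(v)\le D$ and $v$ meets $B_K$, where $K\ge R$, then $v$ lies in $B_{K+D+2C}$. Every curve of duration at least $1$ and action at most $1$ lies in $B_{M_0}$.*

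(c) *For every $T>0$ there is a curve of duration $T$ and action at most $1$.*

*Proof.* (a) A closed curve of negative action, repeated periodically, would contradict the definition of $\mu(g)$. A curve that misses $B_R$ has nonnegative action by (2.2). For any other curve, delete the parts before the first and after the last visit to $B_R$. This does not increase the action. What remains can be closed by a segment of action at most $C$, so its action is at least $-C$.

(b) A point of $v$ outside $B_K$ is joined to $\partial B_K$ by a subarc on which $|v|\ge R$. By (2.2) the length of this subarc is at most its action, hence at most $D+2C$. A curve of duration at least $1$ that misses $B_R$ has action at least $2$, which gives the second assertion.

(c) Otherwise, cutting into pieces of duration $T$ gives $A^g(0,t,x)\ge\lfloor t/T\rfloor-C$ for every $x$ and $t$. Then $\mu(g)\ge\mu(g)+1/T$, which is absurd. ∎

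**Proposition 2.2.** *For every $K>0$ there are a neighborhood $\mathcal U_1\subset\mathcal U_0$ of $f$ and numbers $M>K$, $D>0$ with the following property. If $v$ is a $1$-minimizer of $g\in\mathcal U_1$ with duration $T\ge3$ and end points in $B_K$, then $v$ lies in $B_M$, and $v$ and all its subarcs have $A^g\le D$.*

*Proof.* We may assume $K\ge M_0$. Let $\mathcal U_1$ consist of the $g\in\mathcal U_0$ with $|g-f|\le1$ on $B_K\times B_{2K}$. By Proposition 2.1(b),(c), some curve in $B_K$ of duration $T-2$ has $A^g\le1$. Join it to the end points of $v$ by two affine pieces of duration $1$. Comparison with the resulting curve bounds $A^g(v)$ by a constant depending only on $f$ and $K$. Now apply Proposition 2.1(a),(b). ∎

**Proposition 2.3.** *Given $M,D,S,\delta>0$, the following holds for all $g$ in some neighborhood of $f$. If a curve $v$ in $B_M$ has duration at most $S$ and $A^g(v)\le D$, then $A^f(v)\le A^g(v)+\delta$.*

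*Proof.* Assume $M\ge M_0$ and let $\kappa>0$. Take $N\ge M$ with $\psi(N)N\ge a$, so that all integrands in $\mathfrak A$ are nonnegative for $|u|\ge N$. Every $g\in\mathcal U_0$ satisfying (1.1) with $\varepsilon=\kappa$ and $\lambda=1+\kappa$ then satisfies

$$
|g-f|\le\kappa\,(\min\{f,g\}+a+1)\quad\text{on }B_M\times\mathbb R^n. \tag{2.3}
$$

Integrate (2.3) along a curve $w$ of duration $T\ge1$ with $A^f(w)\le1$. Proposition 2.1 gives

$$
\mu(g)T-C\le I^g(w)\le(1+\kappa)(\mu(f)T+1)+\kappa(a+1)T.
$$

Letting $T\to\infty$ yields $\mu(g)\le\mu(f)+\kappa b$. Integrating (2.3) along $v$, and using $\mu(g)+a+1\le b+1$, we get

$$
A^f(v)-A^g(v)\le\kappa\bigl(D+(b+1)S\bigr)+\kappa bS.
$$

This is at most $\delta$ for small $\kappa$. ∎

For $0<\eta\le1$, call a curve $v:[s,t]\to\mathbb R^n$ an *$\eta$-loop* of $f$ if

$$
t-s\ge1,\qquad|v(t)-v(s)|\le\eta,\qquad A^f(v)\le\eta.
$$

All $\eta$-loops lie in $B_{M_0}$. Let $\mathcal K_\eta$ be the closure, in the Hausdorff metric, of the family of their images. By Blaschke's theorem each $\mathcal K_\eta$ is compact, and these families shrink as $\eta\downarrow0$. Put $\mathcal K(f)=\bigcap_\eta\mathcal K_\eta$.

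**Proposition 2.4.** *Every $(f)$-good function is bounded. The family $\mathcal K(f)$ is nonempty and compact, and*

$$
\mathcal K(f)=\{\Omega(x):\ x\text{ is }(f)\text{-good}\}.
$$

*Proof.* Boundedness follows from Proposition 2.1(b).

For an integer $N\ge1$ take a curve $w$ on $[0,N]$ with $A^f(w)\le1$. The points $(w(i),A^f(0,i,w))$, $i=0,\dots,N$, lie in $B_{M_0}\times[-C,1+2C]$. For large $N$ two of them are within $\eta$ of each other, and the arc between them is an $\eta$-loop. So every $\mathcal K_\eta$ is nonempty, and $\mathcal K(f)$ is nonempty and compact.

Let $Z\in\mathcal K(f)$, and choose $2^{-j}$-loops $v_j$ whose images converge to $Z$. After passing to a subsequence, the initial points of $v_j$ and $v_{j+1}$ are within $2^{-j}$ of each other. Concatenate the $v_j$, joining consecutive ones by segments, which have length at most $2^{1-j}$. We obtain $x:[0,\infty)\to\mathbb R^n$ with $\Omega(x)=Z$. By (2.1), $A^f(0,t,x)$ is bounded above at the junction times. By Proposition 2.1(a) it is then bounded for all $t$, so $x$ is good.

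Conversely, let $x$ be good. Choose times $t_j$ with $t_{j+1}\ge t_j+1$ along which the bounded function $(x(t),A^f(0,t,x))$ converges. Then

$$
\sup_{k>j}\bigl(|x(t_k)-x(t_j)|+|A^f(t_j,t_k,x)|\bigr)\to0\qquad(j\to\infty). \tag{2.4}
$$

So for each $\eta$ and all large $j$, the arcs $x|_{[t_j,t_k]}$ with $k>j$ are $\eta$-loops. Letting $k\to\infty$ and then $j\to\infty$, their images converge to $\Omega(x)$. Hence $\Omega(x)\in\mathcal K_\eta$ for every $\eta$. ∎

**Proposition 2.5.** *Let $f$ have Property B and let $\varepsilon>0$. For all sufficiently small $\eta$, the image of every $\eta$-loop of $f$ is within Hausdorff distance $\varepsilon$ of $H(f)$.*

*Proof.* The nested compact families $\mathcal K_\eta$ intersect in the single element $H(f)$. They therefore eventually lie in any neighborhood of it. ∎

## 3. Structure of the proof of Theorem 1.1

By Proposition 2.5, an almost closed arc of small action traces out $H(f)$. Lemma 4.1 shows that on a long approximate minimizer every almost closed arc of bounded duration has small action. Otherwise we could cut the arc out and use up the time saved by moving slightly more slowly elsewhere. Slowing down costs almost nothing. If it were expensive, then by differentiability speeding up would be profitable, and the action would fall below $-C$.

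We use the lemma twice. Every long window contains an almost closed arc, so it passes near every point of $H(f)$. The windows just before and just after a given one therefore pass near a common point. The given window is thus contained in an almost closed arc, and so it stays near $H(f)$.

## 4. Proof of Theorem 1.1

Let $f\in\mathfrak A$ be differentiable in $u$. Fix $K>0$, and take $\mathcal U_1,M,D$ from Proposition 2.2.

**Lemma 4.1.** *For every $\delta\in(0,1]$ and $S\ge1$ there are a neighborhood $\mathcal U\subset\mathcal U_1$ of $f$ and $T_0\ge3$ with the following property. Let $g\in\mathcal U$ and $T\ge T_0$, and let $v:[0,T]\to\mathbb R^n$ be a $\delta$-minimizer of $g$ with end points in $B_K$. If $0\le s<t\le T$ and $|v(t)-v(s)|\le t-s\le S$, then*

$$
A^f(s,t,v)\le C_M|v(t)-v(s)|+3\delta. \tag{4.1}
$$

*Proof.* Put $\kappa=\delta/(2S)$. For $\alpha>-1$ define

$$
P^g_\alpha(x,u)=(1+\alpha)\,L^g\Bigl(x,\frac u{1+\alpha}\Bigr)-L^g(x,u).
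$$

By (A1) this is a convex function of $\alpha$, and it vanishes at $\alpha=0$. Since $f$ is differentiable in $u$, the continuous functions $(P^f_\theta+P^f_{-\theta})/\theta$ decrease pointwise to $0$ as $\theta\downarrow0$. By Dini's theorem we can fix $\theta\in(0,1/2]$ for which this quotient is at most $\kappa/2$ on $B_M\times B_R$. The sum $P^g_\theta+P^g_{-\theta}$ does not involve $\mu(g)$, so for all $g$ near $f$

$$
P^g_\theta+P^g_{-\theta}\le\kappa\theta\quad\text{on }B_M\times B_R. \tag{4.2}
$$

Choose $\mathcal U\subset\mathcal U_1$ so that (4.2), (2.1) with $r=M$, and the conclusion of Proposition 2.3 hold for all $g\in\mathcal U$.

Let $g,v,s,t$ be as in the statement, and put

$$
W=\{r\in[0,T]\setminus[s,t]:\ |v'(r)|\le R\}.
$$

If $m$ is the measure of $\{|v'|\le R\}$, then (2.2) gives $D\ge R(T-m)-Rm$. Hence the measure of $W$ satisfies $|W|\ge T/2-D/(2R)-S$. We can therefore choose $T_0$, independently of $g,v,s,t$, so that

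$$
\theta|W|\ge\max\{S,\ (C+D)/\kappa\}. \tag{4.3}
$$

For $|\alpha|\le\theta$ let $v_\alpha=v\circ\chi_\alpha^{-1}$, where $\chi_\alpha(r)=r+\alpha|W\cap[0,r]|$ is increasing and bi-Lipschitz. The curve $v_\alpha$ has the same end points as $v$ and duration $T+\alpha|W|$. It contains a time translate of $v|_{[s,t]}$. A change of variables gives

$$
\Delta(\alpha):=A^g(v_\alpha)-A^g(v)=\int_WP^g_\alpha(v,v')\,dr.
$$

Thus $\Delta$ is convex and $\Delta(0)=0$. By Proposition 2.1(a) and (4.3),

$$
\Delta(-\theta)\ge-C-D\ge-\kappa\theta|W|.
$$

Then (4.2) gives $\Delta(\theta)\le2\kappa\theta|W|$, and convexity gives

$$
\Delta(\alpha)\le2\kappa\alpha|W|\qquad(0\le\alpha\le\theta).
$$

Choose $\alpha$ with $\alpha|W|=t-s-|v(t)-v(s)|$. This quantity lies in $[0,S]$, so $\alpha\in[0,\theta]$ by (4.3), and $\Delta(\alpha)\le2\kappa S=\delta$.

In $v_\alpha$, replace the translate of $v|_{[s,t]}$ by the segment from $v(s)$ to $v(t)$. The new curve $w$ has duration exactly $T$ and the same end points as $v$. Hence

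$$
-\delta\le A^g(w)-A^g(v)\le\delta-A^g(s,t,v)+C_M|v(t)-v(s)|.
$$

So $A^g(s,t,v)\le C_M|v(t)-v(s)|+2\delta$, and Proposition 2.3 gives (4.1). ∎

*Proof of Theorem 1.1.* Let $\varepsilon>0$ and write $H=H(f)$. Choose the constants in the following order.

1. Take $\eta\le1$ from Proposition 2.5 for $\varepsilon$, and put $\varepsilon'=\min\{\varepsilon,\eta/(4C_M)\}$.
2. Take $\eta'\le\eta$ from Proposition 2.5 for $\varepsilon'$, and put $\delta=\min\{\varepsilon',\eta'/6\}$.
3. Take an integer $l\ge1$ such that among any $l+1$ points of $B_M$ two are within $\eta'/(2C_M)$ of each other.
4. Take $\mathcal U$ and $T_0$ from Lemma 4.1 for $\delta$ and $S=3l$, and put $l_0=\max\{2l,T_0\}$.

Let $g,T,v$ be as in Property T. By Proposition 2.2, $v$ lies in $B_M$. Since $C_M\ge1$, Lemma 4.1 shows that, for $\beta\in\{\eta,\eta'\}$,

$$
1\le t-s\le3l,\quad|v(t)-v(s)|\le\frac\beta{2C_M}
\quad\Longrightarrow\quad v|_{[s,t]}\text{ is a }\beta\text{-loop of }f. \tag{4.4}
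$$

Let $[\tau,\tau+l]\subset[0,T]$. Two of the points $v(\tau),v(\tau+1),\dots,v(\tau+l)$ are within $\eta'/(2C_M)$ of each other. By (4.4) the window contains an $\eta'$-loop. Therefore

$$
d\bigl(h,\,v([\tau,\tau+l])\bigr)\le\varepsilon'\qquad(h\in H,\ 0\le\tau\le T-l). \tag{4.5}
$$

This is one half of (1.2).

For the other half, we use (4.5) to find $h\in H$ and times $s\le\tau$ and $t\ge\tau+l$ with $t-s\le3l$, such that $v(s)$ and $v(t)$ are both within $\varepsilon'$ of $h$. Recall that $T\ge4l$.

- If $l\le\tau\le T-2l$, take any $h$, and take $s\in[\tau-l,\tau]$ and $t\in[\tau+l,\tau+2l]$.
- If $0\le\tau<l$ and $d(v(0),H)\le\delta$, take $h$ nearest to $v(0)$, and take $s=0$ and $t\in[\tau+l,\tau+2l]$.
- If $T-2l<\tau\le T-l$ and $d(v(T),H)\le\delta$, take $h$ nearest to $v(T)$, and take $s\in[\tau-l,\tau]$ and $t=T$.

These cases cover every $\tau$ required in Property T. In each of them $|v(t)-v(s)|\le2\varepsilon'\le\eta/(2C_M)$, so $v|_{[s,t]}$ is an $\eta$-loop by (4.4). Every point of this loop, and in particular every point of $v([\tau,\tau+l])$, is within $\varepsilon$ of $H$. Together with (4.5) this proves (1.2). ∎

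## 5. Proof of Theorem 1.2

**Lemma 5.1.** *Let $f\in\mathfrak A$ have Properties B and T, and let $\varepsilon>0$. For all $g$ in some neighborhood of $f$ in $\mathfrak A$, every $(g)$-good function $x$ satisfies $\operatorname{dist}(\Omega(x),H(f))\le\varepsilon$.*

*Proof.* Take $\mathcal U,l,\delta$ from Property T with $K=M_0$. Let $g\in\mathcal U\cap\mathcal U_0$, let $x$ be $(g)$-good, and choose times $t_j$ satisfying (2.4) with $g$ in place of $f$. For large $j$ and all $k>j$, the arc $x|_{[t_j,t_k]}$ lies in $B_{M_0}$ by Proposition 2.1(b).

Any curve with the same end points can be closed by a segment. Its action is therefore at least $-c\,|x(t_k)-x(t_j)|$, where $c=\max_{B_{M_0}\times B_1}|L^g|$. By (2.4), for some $j$ all the arcs $x|_{[t_j,t_k]}$ with $k>j$ are $\delta$-minimizers of $g$. Property T now gives $\operatorname{dist}(H(f),x([\tau,\tau+l]))\le\varepsilon$ for all large $\tau$, and the assertion follows. ∎

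**Lemma 5.2.** *For every $f\in\mathfrak A$ there is a smooth function $V:\mathbb R^n\to[0,\infty)$, bounded together with each of its derivatives, such that $f_r(x,u)=f(x,u)+rV(x)$ belongs to $\mathfrak A$ and has Property B for every $r>0$.*

*Proof.* The function $Z\mapsto\int_{\mathbb R^n}e^{-|y|}d(y,Z)\,dy$ is continuous in the Hausdorff metric. It strictly increases when $Z$ is replaced by a proper nonempty compact subset. Let $H^*$ maximize it over the compact family $\mathcal K(f)$. Then no member of $\mathcal K(f)$ is a proper subset of $H^*$.

Choose $V$ with the stated bounds and with zero set $H^*$. A sum of bump functions with rapidly decreasing coefficients will do. Clearly $f_r$ satisfies (A1) and (A2). It satisfies (A3) because $V$ is Lipschitz and nonnegative, and $f\ge1$ for large $|u|$.

We have $\mu(f_r)\ge\mu(f)$. Equality holds because some $(f)$-good function has limit set $H^*$, and $V$ tends to $0$ along it. Hence, for every $x$,

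$$
A^{f_r}(0,T,x)=A^f(0,T,x)+r\int_0^TV(x(t))\,dt.
$$

Let $x$ be $(f_r)$-good. Since $A^f\ge-C$, the function $x$ is $(f)$-good and $\int_0^\infty V(x(t))\,dt<\infty$.

The integrals of $f(x,x')+a$ over unit intervals are bounded by some constant $c$. By (A2),

$$
|x(t)-x(s)|\le N|t-s|+c/\psi(N)
$$

for $|t-s|\le1$ and every large $N$. So $x$ is uniformly continuous, and therefore $V(x(t))\to0$. Thus $\Omega(x)\subset H^*$. Since $\Omega(x)\in\mathcal K(f)$, we conclude that $\Omega(x)=H^*$. ∎

*A dense set of integrands.* Let $E$ be the set of integrands in $X$ that are differentiable in $u$ and have Property B. We claim that $E$ is dense in $X$.

If $f\in\mathfrak A_q$, then $f_r\to f$ in $\mathfrak A_q$ as $r\to0$. If $f\in\mathfrak M_q$, then $f_r\in\mathfrak M_q$, after adding a constant to $\phi_2$. This proves the claim for $X=\overline{\mathfrak M}_q$, and for $X=\mathfrak A_q$ with $q\ge1$.

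For $X=\mathfrak A$ it remains to approximate $f$ by integrands differentiable in $u$. Let $f^\sigma$, $0<\sigma\le1$, be the convolution of $f$ in $u$ with a smooth even probability density supported in $B_\sigma$. It is continuous, and it is convex and smooth in $u$. Jensen's inequality gives $f^\sigma\ge f$, and hence (A2).

For large $|u|$, where $f\ge0$, bound the maximum in (A3) by the sum and average. This gives (A3) for $f^\sigma$. It also gives, for any $M,\varepsilon>0$, a number $\Gamma$ such that $0\le f^\sigma-f\le\varepsilon f^\sigma$ on $\{|x|\le M,\ |u|\ge\Gamma\}$ for all small $\sigma$. Since $f^\sigma\to f$ locally uniformly, $f^\sigma\to f$ in $\mathfrak A$. The claim follows.

*Construction of the set $\mathcal F$.* For $G\in E$ and an integer $p\ge1$, apply Theorem 1.1 to $G$ with $\varepsilon=1/p$ and $K=p$. We obtain an open neighborhood $\mathcal U(G,p)$ of $G$ in $\mathfrak A$ and constants $M,l_0,l,\delta(G,p)$. We may assume $\delta(G,p)\le1/p$. By Lemma 5.1 we may shrink the neighborhood so that

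$$
\operatorname{dist}(\Omega(x),H(G))\le\delta(G,p)/2 \tag{5.1}
$$

for every $g\in\mathcal U(G,p)$ and every $(g)$-good $x$. Define

$$
\mathcal F=\bigcap_{p\ge1}\Bigl(X\cap\bigcup_{G\in E}\mathcal U(G,p)\Bigr).
$$

Each set in the intersection is open in $X$ and contains $E$, so it is dense.

Let $f\in\mathcal F$. By (5.1), the limit sets of any two $(f)$-good functions are within $1/p$ of each other for every $p$. So $f$ has Property B.

Given $\varepsilon,K>0$, choose $p\ge\max\{K,2/\varepsilon\}$ and $G\in E$ with $f\in\mathcal U(G,p)$. By (5.1),

$$
\operatorname{dist}(H(f),H(G))\le\delta(G,p)/2\le1/(2p).
$$

Thus a point within $\delta(G,p)/2$ of $H(f)$ is within $\delta(G,p)$ of $H(G)$. Also, a set within Hausdorff distance $1/p$ of $H(G)$ is within Hausdorff distance $\varepsilon$ of $H(f)$. Hence Property T holds for $f$ with the neighborhood $\mathcal U(G,p)$, the same $M,l_0,l$, and $\delta=\delta(G,p)/2$. ∎

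## 6. An example

Differentiability was used only to obtain (4.2), but it cannot be omitted from Theorem 1.1. Identify $\mathbb R^2$ with $\mathbb C$, put $\kappa=1/100$, and let

$$
f(x,u)=|u-ix|+\kappa|u-ix|^2+\kappa(|x|^2-1)^2.
$$

Then $f\in\mathfrak A$ for $\psi(t)=\kappa t/2$ and large $a$, and $\mu(f)=0$. In terms of $y(t)=e^{-it}x(t)$, the integrand becomes

$$
|y'|+\kappa|y'|^2+\kappa(|y|^2-1)^2.
$$

If $x$ is good, then $y$ has finite length and converges to a point of modulus $1$. So $f$ has Property B, and $H(f)$ is the unit circle.

Now prescribe $x(0)=1$ and $x(T)=-e^{iT}$, where $T\ge2$. Both points lie on $H(f)$, and $y$ must travel from $1$ to $-1$. Crossing the diameter at unit speed and then resting costs at most $2+4\kappa=2.04$. A curve with $|y|\ge3/4$ throughout costs at least $3\pi/4>2.35$. Hence every $\delta$-minimizer with $\delta\le0.3$ enters the disc $\{|x|<3/4\}$.

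Property T with $\varepsilon=1/4$ and $K=1$ would keep such a minimizer within $1/4$ of the circle on all of $[0,T]$, for small $\delta$ and large $T$. Therefore $f$ does not have Property T.
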